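\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\epsilon}
\newcommand{\tR}{\tilde R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\ex}{excess}
\DeclareMathOperator{\kl}{kl}

\title{The optimal excess risk of label differential privacy via clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

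\begin{document}
\maketitle

\begin{abstract}
Esfandiari, Mirrokni, Syed and Vassilvitskii showed that a clustering of the public features helps a curator to publish a training set under $\eps$-label differential privacy, without knowing which models will be fitted to it. With $n$ examples, $K$ labels, a class of dimension $d$, cluster heterogeneity $\phi$ and $\eps\le1$, they obtain excess risk $O(K\sqrt{d/n}+K^2\phi)$ when every cluster is large. We determine the optimal excess risk for this problem up to universal constants. For clusters of average size $s$ it is the minimum of $1$ and
\[
\sqrt{\frac dn}+\min\left\{\frac1\eps\sqrt{\frac{Kd}{sn}},\ \frac{K}{s\eps}\right\}+\min\left\{\phi,\ \frac1\eps\sqrt{\frac{Kd}{n}}\right\}.
\]
Our mechanism has no parameter other than $\eps$. The learner solves two empirical risk minimization problems and need not know $\phi$. The matching lower bound holds for every centralized mechanism that does not know the hypothesis class, even under approximate privacy. We also find the optimal rate for all larger $\eps$, and the optimal rate for the zero-one loss, which depends only logarithmically on $K$. The same upper bounds are attained by a peer-to-peer mechanism with no trusted curator.
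\end{abstract}

\section{Introduction}

In many learning problems the features of an example are public and only its label is sensitive. \emph{Label differential privacy} \cite{CH} is the privacy notion suited to such data. Often the party holding the labels is not the party building the model. A disease registry, for instance, may wish to publish one privatized table and leave researchers to choose their own models and loss functions years later. The mechanism must then be \emph{oblivious}: it has to run before the hypothesis class is known.

Esfandiari, Mirrokni, Syed and Vassilvitskii \cite{EMSV} gave an oblivious mechanism that exploits a clustering of the features. Their main theorem bounds the excess risk in terms of the size of the clusters and their \emph{heterogeneity} $\phi$, which measures how much the label distribution varies inside a cluster. It allows two kinds of guarantee. One is consistent but slow. The other is fast, but levels off at a residual error that grows quadratically with the number of labels. They also gave a hardness result for a different task, as evidence that a residual error $K/(s\eps)$ is unavoidable.

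We find the exact rate for this problem. Our mechanism publishes a noisy label histogram for each cluster and a noisy encoding of each individual label. The histograms are neither clipped nor renormalized, so their errors cancel across clusters. The individual labels are used only through their deviations from the cluster mean, which is all that is needed to remove the bias caused by heterogeneity. After the release, the learner decides by a simple test whether this correction is worth its variance. We then prove that no oblivious mechanism does better.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{l|c|p{3cm}}
Mechanism & Order of the excess risk & Comments\\ \hline
None & $\sqrt{\frac dn}$ & Not private\\ \hline
\cite[Corollary 1]{EMSV} & $\frac K\eps\sqrt{\frac dn}$ & Ignores clusters\\ \hline
\cite[Corollary 2]{EMSV} & $K\sqrt{\frac dn}+K^2\phi$ & All cluster sizes at least $1/(\eps\phi)$\\ \hline
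Theorem \ref{thm:utility} & $\sqrt{\frac dn}+\min\Big\{\frac1\eps\sqrt{\frac{Kd}{sn}},\frac K{s\eps}\Big\}+\min\Big\{\phi,\frac1\eps\sqrt{\frac{Kd}n}\Big\}$ & Optimal for bounded losses\\ \hline
Theorem \ref{thm:zeroone} & $\sqrt{\frac dn}+\frac1\eps\sqrt{\frac{d'\log K}{sn}}+\frac{d'\log K}{\eps n}+\min\Big\{\phi,\frac1\eps\sqrt{\frac{d\log K}n}\Big\}$ & Optimal for the zero-one loss
\end{tabular}
\caption{Oblivious mechanisms for $\eps\le1$ and constant failure probability. Here $s$ is the average cluster size and $d'=\min\{d,n/s\}$.}
\label{tab:results}
\end{table}

\medskip\noindent{\bf Our contributions:} Table \ref{tab:results} compares the bounds.
\begin{itemize}\itemsep=0in
\item Section \ref{sec:central} gives the centralized mechanism and its excess risk for every $\eps>0$. For $\eps\le1$ the bound improves the main theorem of \cite{EMSV} by a factor $\Omega(K)$, however the parameters of that theorem are set. In some regimes the gain is polynomial in $n$. The bound tends to zero as $n\to\infty$ for every clustering, and needs no minimum cluster size. For the zero-one loss the dependence on $K$ becomes logarithmic.
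\item Section \ref{sec:p2p} obtains the same guarantees without a curator, with each user receiving one message from one peer.
\item Section \ref{sec:lower} gives lower bounds that match up to universal constants, simultaneously in $n,d,K,\eps,s$ and $\phi$.
\end{itemize}

\section{Related work}

The closest work is \cite{EMSV}, from which we take the model and the notion of heterogeneity. Javanmard, Mirrokni and Pouget-Abadie \cite{JMP} sharpened the privacy analysis of that mechanism and applied it to treatment effect estimation, using noisy cluster histograms as a baseline. Chen et al.\ \cite{CFKM} studied learning from labels aggregated over examples with common features. In the local model, Chua et al.\ \cite{Chua}, improving on \cite{GGKMZ}, showed that label privacy multiplies the excess risk of convex optimization by $\Theta(\sqrt{1+Ke^\eps/(e^\eps-1)^2})$ for large $n$. Our upper bound has this factor when the clustering is useless, and we claim no novelty for that case of it. Zhao et al.\ showed that vector-valued noisy labels reduce the dependence on $K$ in classification \cite{Zhao24}, and studied nonparametric minimax rates \cite{Zhao25}. We know of no earlier lower bound on excess risk in terms of cluster size and heterogeneity.

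A different line of work gives the hypothesis class to the curator, who outputs one model \cite{BNS,BTT,ABM,BBDSW}. For binary classification the exponential mechanism then achieves $\tilde O(\sqrt{d/n}+d/(\eps n))$ \cite{BNS,ABM}. That is an easier problem, and we do not improve its rate. Our lower bound shows that an oblivious release cannot match it in general.

Our mechanism is built from known parts. Laplace noise on one-hot labels appears in \cite{Malek}, the combination of noisy counts at several resolutions in \cite{Hay}, and subsampling with one-sided geometric noise in \cite{MSE}. The learner's test is a two-point case of Lepski's method \cite{Lepski}. The peer-to-peer mechanism uses cancelling masks and divisible noise as in \cite{AC}. Our lower bound uses a random task that is hidden from the curator, an idea that goes back to \cite{DMNS}; related two-party information arguments appear in \cite{MMPRTV,HLPS}. We bound mutual information through a log-Sobolev inequality as in \cite{ALPC}, and use variants of the contraction estimates of \cite{DJW,KV}.

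\section{Preliminaries}

We write $a\lesssim b$ if $a$ is at most a universal constant times $b$. The symbol $C_0$ denotes a sufficiently large universal constant. Logarithms are natural.

Examples lie in $\CX$ and labels in $\CY=\{1,\dots,K\}$, with $K\ge2$. The standard basis vectors of $\bbR^K$ are $e_y$. A dataset $D=((x_i,y_i))_{i\le n}$ is drawn from $\CP^n$, and $\CP_\CX$ is the marginal of $\CP$ on $\CX$. As in \cite{EMSV}, a clustering $x\mapsto c_x\in\CC$ is fixed in advance. There are $C=|\CC|\le n$ clusters, and $s=n/C$ is their \emph{average size}. Put $c_i=c_{x_i}$, $I_c=\{i:c_i=c\}$ and $n_c=|I_c|$. Sums over clusters range over those with $n_c>0$. The vectors $p(\cdot|x)$ and $p(\cdot|c)$ are the conditional label distributions under $\CP$ given the example and given its cluster.

A mechanism $M$ is \emph{$(\eps,\delta)$-label differentially private} if $\Pr[M(D)\in O]\le e^\eps\Pr[M(D')\in O]+\delta$ for all events $O$ and all $D,D'$ that differ only in one label. We omit $\delta$ when it is zero. The dependence of our bounds on $\eps$ is expressed through
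\[
v=\begin{cases}\eps^{-2}&\text{if }\eps\le2,\\ e^{-\eps}&\text{if }\eps>2.\end{cases}
\]

Given a hypothesis class $\CH$ and a loss $\ell:\CH\times\CX\times\CY\to[0,1]$, let $R(h)=\E_{(X,Y)\sim\CP}\ell(h,X,Y)$ and $\ex(h)=R(h)-\inf_{h'\in\CH}R(h')$. To avoid technicalities we assume that $\CH$ is countable and that empirical minima are attained.

A class of real functions has \emph{dimension at most $d$}, where $d\ge1$, if for every finitely supported probability measure $Q$ and every $\alpha\in(0,1]$ it can be covered by at most $(e/\alpha)^d$ balls of radius $\alpha$ in $L_2(Q)$. The dimension of $(\CH,\ell)$ is that of $\{\ell(h,\cdot,\cdot):h\in\CH\}$. This is the covering dimension of \cite{EMSV} with the metric and scales made explicit. For the zero-one loss $\mathbf 1\{h(x)\ne y\}$, the VC dimension of this loss class is the \emph{graph dimension} of $\CH$; it is the VC dimension of $\CH$ when $K=2$. By Haussler's bound \cite{Haussler}, a $[0,1]$-valued class of VC dimension or pseudodimension $d\ge1$ has dimension $O(d)$.

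For a failure probability $\gamma\in(0,1)$ we write $L=\log(e/\gamma)$ and $\bar d=d+L$.

\section{Centralized mechanism}\label{sec:central}

The mechanism (Algorithm \ref{alg:central}) uses a noise distribution $\nu$ and a pair of weights $(a_i,b_i)$ for each example.
\begin{itemize}\itemsep=0in
\item If $\eps\le2$, then $\nu$ is the Laplace distribution with scale $4/\eps$, and $(a_i,b_i)=(1,1)$.
\item If $\eps>2$, then $\nu$ is the law of $3(G-\E G)$, where $\Pr[G=j]=(1-q)q^j$ for $j\ge0$ and $q=2/(e^\eps-1)$. The pair $(a_i,b_i)$ is secret and uniform on $\{(3,0),(0,3),(0,0)\}$.
\end{itemize}
All random choices are independent. In both cases $\E a_i=\E b_i=1$, and $\nu$ has mean zero and variance $O(v)$.

\begin{algorithm}[h]
\caption{Centralized mechanism and learner}\label{alg:central}
\begin{algorithmic}[1]
\Statex {\bf Curator} (input: $D$ and $\eps$)
\State For each example $i$, let $U_i\gets a_ie_{y_i}+\xi_i$, where $\xi_i\sim\nu^K$.
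\State For each nonempty cluster $c$, let $V_c\gets\sum_{i\in I_c}b_ie_{y_i}+\zeta_c$, where $\zeta_c\sim\nu^K$.
\State Publish the features, $U$ and $V$.
\Statex
\Statex {\bf Learner} (input: the release, $(\CH,\ell)$ and a threshold $t$)
\For{$\beta\in\{0,1\}$}
\State $w_i^\beta\gets\frac1{n_{c_i}}V_{c_i}+\beta\big(U_i-\frac1{n_{c_i}}\sum_{j\in I_{c_i}}U_j\big)$ for each $i$.
\State Let $h_\beta$ minimize $\tR_\beta(h)=\frac1n\sum_i\sum_yw_i^\beta(y)\,\ell(h,x_i,y)$ over $\CH$.
\EndFor
\State {\bf return} $\tilde h=h_0$ if $\tR_1(h_0)\le\tR_1(h_1)+t$, and $\tilde h=h_1$ otherwise.
\end{algorithmic}
\end{algorithm}

The curator performs $O(nK)$ operations. As in \cite{EMSV}, the modified loss is a combination of the losses at the $K$ labels, with weights that may be negative. For the zero-one loss, adding a constant to all the weights does not change the minimizer, so ordinary weighted empirical risk minimization suffices.

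\begin{thm}[Centralized privacy]\label{thm:privacy}
For every $\eps>0$, the release in Algorithm \ref{alg:central} is $\eps$-label differentially private.
\end{thm}

A clustering can be good in two ways: the labels may vary little inside a cluster, or the losses may.

\begin{defn}[Heterogeneity and oscillation]
The \emph{heterogeneity} \cite{EMSV} is $\phi=\E_{X\sim\CP_\CX}\|p(\cdot|X)-p(\cdot|c_X)\|_1\in[0,2]$. The pair $(\CH,\ell)$ has \emph{oscillation} at most $\omega\in(0,1]$ if $|\ell(h,x,y)-\ell(h,x',y)|\le\omega$ for all $h,y$ and all $x,x'$ in the same cluster.
\end{defn}

One may always take $\omega=1$, which is the setting of \cite{EMSV}. Our bound involves a sampling term, a term for the noise in the histograms, and a term for the noise in the individual labels:
\[
S(d)=\sqrt{\frac dn},\qquad A(d)=\min\left\{\sqrt{\frac{Kvd}{sn}},\ \frac{K\sqrt v}s\right\},\qquad B(d)=\sqrt{\frac{Kvd\log(e/\omega)}n}.
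\]

\begin{thm}[Centralized utility]\label{thm:utility}
Let $\eps>0$, and let $(\CH,\ell)$ have dimension at most $d$ and oscillation at most $\omega$. Set $t=C_0\big(S(\bar d)+A(\bar d)+\omega B(\bar d)+L/(\eps n)\big)$. For every $\CP$, with probability at least $1-\gamma$ over the data and the mechanism,
\[
\ex(\tilde h)\lesssim S(\bar d)+A(\bar d)+\omega\min\{\phi,B(\bar d)\}+\frac L{\eps n}.
\]
\end{thm}

For constant $\gamma$ the last term is dominated by the first two. One release serves $m$ classes at once if $\gamma$ is replaced by $\gamma/m$. For classification, the same release does much better in terms of $K$.

\begin{thm}[Centralized utility for the zero-one loss]\label{thm:zeroone}
Let $\eps\le2$, let $\ell$ be the zero-one loss, and let $\CH$ have graph dimension at most $d$. Put $\Lambda=d\log K+L$ and $\Lambda'=\min\{d,C\}\log K+L$, and set $t=C_0(\sqrt{n\Lambda}+\Lambda)/(\eps n)$. For every $\CP$, with probability at least $1-\gamma$,
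\[
\ex(\tilde h)\lesssim S(\bar d)+\frac{\sqrt{C\Lambda'}+\Lambda'}{\eps n}+\min\left\{\phi,\ \frac1\eps\sqrt{\frac\Lambda n}\right\}.
\]
\end{thm}

\subsection{Discussion}

Take $\eps\le1$, $\omega=1$ and constant $\gamma$. The bound in Theorem 2 of \cite{EMSV} has order
\begin{equation}\label{eq:old}
\frac K{1-\beta}\sqrt{\frac dn}+\frac{K|\beta-\lambda|}{1-\beta}\Big(\phi+\frac{K\sigma}{s_{\min}}+K\tau\Big),
\end{equation}
where $s_{\min}\le s$ is the smallest cluster size and $\beta,\lambda,\sigma,\tau$ are the parameters of their mechanism, with $\tau\le1/K$. Their privacy theorem requires $\sigma\ge1/\eps$ and $1-\lambda\le(e^\eps-1)\tau\le2\eps/K$. Either $1-\beta\le2(1-\lambda)$ or $|\beta-\lambda|\ge(1-\beta)/2$. So for every choice of parameters, \eqref{eq:old} is at least a constant times
\[
K\cdot\min\left\{\frac K\eps\sqrt{\frac dn},\ \ \sqrt{\frac dn}+\phi+\frac K{s\eps}\right\}.
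\]
The bound in Theorem \ref{thm:utility} is at most a constant times this minimum, without the leading factor $K$.

The gain can be far larger. Suppose that $K=2$, $d=1$, $\eps=n^{-1/4}$, $s=\sqrt n$ and $\phi\le n^{-1/2}$. Then \eqref{eq:old} and randomized response give no better than order $n^{-1/4}$, while Theorem \ref{thm:utility} gives the non-private rate $n^{-1/2}$. In general, the noise in the histograms is dominated by the sampling error as soon as $s\ge Kv$.

A learner who wants ordinary labels and the original loss can have them by post-processing.

\begin{cor}[Ordinary labels]\label{cor:hard}
Let $\eps\le2$, and let $q_c$ be a probability vector closest in $\ell_1$ to $V_c/n_c$. Draw labels $\tilde y_i\sim q_{c_i}$ independently. For $(\CH,\ell)$ as in Theorem \ref{thm:utility}, with probability at least $1-\gamma$, a minimizer of $\sum_i\ell(h,x_i,\tilde y_i)$ has excess risk $O\big(S(\bar d)+\omega\phi+K/(s\eps)+L/(\eps n)\big)$.
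\end{cor}

The factor $\omega$ in Theorem \ref{thm:utility} suggests refining the clusters as $n$ grows. For any fixed learning problem, this removes the effect of privacy to first order, with no smoothness or homogeneity assumption.

\begin{thm}[Refining clusters]\label{thm:refine}
Fix $\eps\le2$. At sample size $n$ use a measurable partition $\CC_n$ with $|\CC_n|=o(n)$. Suppose that each partition refines the previous one and that together they generate the $\sigma$-algebra of $\CX$. Then for every $\CP$ and every $(\CH,\ell)$ of finite dimension,
\[
\E\sup_{h\in\CH}\Big|\tR_1(h)-\frac1n\sum_i\ell(h,x_i,y_i)\Big|=o(n^{-1/2}).
\]
In particular, $\limsup_n\sqrt n\,\E[\ex(h_1)]\lesssim\sqrt d$ if the dimension is at most $d$.
\end{thm}

Slowly shrinking dyadic cubes in a unit cube are an example of such partitions. The convergence is not uniform over learning problems, as Section \ref{sec:lower} shows.

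\section{Peer-to-peer mechanism}\label{sec:p2p}

Now suppose that user $i$ holds $y_i$, and that users can send each other messages that the learner does not see. Each user can produce $U_i$ alone, so only the histograms require cooperation.

The distribution $\nu$ is infinitely divisible. A Laplace variable is a sum of $n_c$ independent differences of Gamma variables with shape $1/n_c$. A geometric variable is a sum of $n_c$ independent negative binomial variables with shape $1/n_c$. Hence the users in cluster $c$ can draw independent shares $\zeta^{(i)}$ whose sum has law $\nu^K$. Let $\Gamma=6n+C_0\log(CK/\gamma)/\min\{1,\eps\}$, and arrange the users of each cluster in a cycle.

\begin{algorithm}[h]
\caption{Peer-to-peer mechanism, run by each user $i$}\label{alg:p2p}
\begin{algorithmic}[1]
\State Draw $(a_i,b_i)$, $\xi_i$, a share $\zeta^{(i)}$, and a uniform mask $r_i\in(\bbR/\Gamma\mathbb Z)^K$.
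\State Send $r_i$ to the next user in the cycle, and receive $r_{i^-}$ from the previous user.
\State Send the learner $U_i=a_ie_{y_i}+\xi_i$ and $(b_ie_{y_i}+\zeta^{(i)}+r_i-r_{i^-})\bmod\Gamma$.
\end{algorithmic}
\end{algorithm}

The learner adds the masked messages from cluster $c$, takes the representative in $[-\Gamma/2,\Gamma/2)^K$ as $V_c$, and continues as in Algorithm \ref{alg:central}.

\begin{thm}[Peer-to-peer privacy and utility]\label{thm:p2p}
The learner's view in Algorithm \ref{alg:p2p} is $\eps$-label differentially private, and the message received by each user is independent of the labels. Theorems \ref{thm:utility} and \ref{thm:zeroone} hold for this mechanism with failure probability $2\gamma$.
\end{thm}

\subsection{Comparison to the earlier peer-to-peer mechanism}

The peer-to-peer mechanism of \cite{EMSV} handles binary labels under approximate privacy. Its stated excess risk is $\tilde O(\sqrt{d/(\eps n)}+\phi)$ for clusters of size at least $1/(\phi\eps^2)$. For binary labels, Theorem \ref{thm:p2p} gives pure privacy and excess risk $O(\sqrt{d/n}+\phi)$ once $s\ge1/(\phi\eps)$. The price is communication, since our messages are real vectors and theirs are bits. We assume that users follow the protocol and do not collude with the learner.

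\section{Lower bound}\label{sec:lower}

We first specify the procedures to which the lower bound applies.

\begin{defn}[Oblivious scheme]
An \emph{oblivious scheme} consists of a mechanism $M$ and a learner. The mechanism sees all of $D$. It may depend on the clustering and on the numbers $n,K,d,\phi,\omega$, but not on $(\CH,\ell)$ or $\CP$. The learner is any randomized map that takes the features, $M(D)$ and $(\CH,\ell)$, and returns a member of $\CH$.
\end{defn}

Our mechanisms and those of \cite{EMSV} are of this form. The modified loss in \cite{EMSV} is computed from $\ell$ and from published matrices that do not depend on $(\CH,\ell)$.

\begin{thm}[Optimality]\label{thm:lower}
Let $n\ge C\ge1$, $K\ge2$ and $d\ge1$ be integers, and let $\eps>0$, $\phi\in[0,2]$ and $\omega\in(0,1]$. Let $\CX=\{1,\dots,C\}\times\mathbb N$, clustered by the first coordinate. In each case below, for every oblivious scheme there are a class of the stated kind and a distribution with equiprobable clusters and heterogeneity at most $\phi$ for which the excess risk is $\gtrsim\min\{1,\rho\}$ with probability at least $1/10$.
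\begin{enumerate}
\item[(a)] The mechanism is $(\eps,\delta)$-label differentially private with $\delta\le1/(Kv)$. The pair $(\CH,\ell)$ has dimension at most $d$ and oscillation at most $\omega$, and
\[
\rho=\begin{cases}S(d)+A(d)+\min\{\phi,B(d)\}&\text{if }\omega=1,\\ A(d)+\omega\min\{\phi,B(d)\}&\text{if }\omega<1.\end{cases}
\]
\item[(b)] The mechanism is $\eps$-label differentially private with $\eps\le2$. The loss is the zero-one loss, $\CH$ has graph dimension at most $d$, and, with $d'=\min\{d,C\}$,
\[
\rho=S(d)+\frac{\sqrt{Cd'\log K}+d'\log K}{\eps n}+\min\left\{\phi,\ \frac1\eps\sqrt{\frac{d\log K}n}\right\}.
\]
\end{enumerate}
\end{thm}

Thus, at failure probability $\gamma=1/20$, Theorem \ref{thm:utility} with $\omega=1$ and Theorem \ref{thm:zeroone} are minimax optimal. For $\omega<1$, both privacy terms in Theorem \ref{thm:utility} remain necessary. The theorem also explains the term $K/(s\eps)$ discussed in \cite{EMSV}. For $\eps\le1$, it is the order of the cluster term $A(d)$ when $d\ge CK$. For smaller $d$, that term is smaller by the factor $\sqrt{d/(CK)}$.

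The proof hides a short secret in a long random pattern. The labels depend only on the pattern. The hypothesis class contains the pattern masked by the secret, and learning amounts to recovering the secret. The curator does not know the mask, so its output is useful only insofar as it reveals the pattern itself, and privacy limits this. A pattern that is constant on clusters gives the term $A(d)$. A pattern that varies inside clusters gives the term involving $\phi$.

\section{Conclusion}

We have determined, up to universal constants, how much a clustering can help an oblivious label-private release. The optimal rate is attained without tuning the mechanism and without a trusted curator. Our results are theoretical, and we have neither optimized constants nor run experiments. For the zero-one loss our matching bounds cover pure privacy with $\eps\le2$. The exact rate for that loss with larger $\eps$, or with $\delta>0$, is left open.

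\appendix

\section{Analysis of the centralized mechanism}

\subsection{Noise and chaining}

Let $\eps_1=\min\{1,\eps\}$. We view vectors in $\bbR^N$ as functions on $\{1,\dots,N\}$, and we use three facts about dimension.
\begin{itemize}\itemsep=0in
\item Replacing each function $g$ by $z\mapsto\int g\,d\mu_z$, for fixed finitely supported probability measures $\mu_z$, does not increase the dimension. Indeed, by Jensen's inequality a cover for the measure $\int\mu_z\,dQ(z)$ yields a cover for $Q$. This includes composition with a fixed map and averaging over clusters.
\item Passing to a subclass, or multiplying by a fixed function with values in $[-1,1]$, does not increase the dimension.
\item The differences between members of two classes of dimension $O(d)$ form a class of dimension $O(d)$, as one sees from covers of radius $\alpha/2$.
\end{itemize}

\begin{lem}[Moments of the noise]\label{lem:mgf}
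If $\xi\sim\nu$, then $\E\xi=0$, $\E\xi^2\lesssim v$, and $\log\E e^{\lambda\xi}\lesssim v\lambda^2$ for $|\lambda|\le\eps_1/8$.
\end{lem}
\begin{proof}
For $\eps\le2$ this follows from $\E e^{\lambda\xi}=(1-16\lambda^2/\eps^2)^{-1}$. For $\eps>2$ we have $q\le1/3$ and $q\le3v$. The second derivative of $u\mapsto\log\E e^{uG}$ is $qe^u/(1-qe^u)^2$, which is at most $18q$ for $|u|\le\log2$. Apply Taylor's theorem with $u=3\lambda$.
\end{proof}

\begin{lem}[Weighted chaining]\label{lem:chain}
Let $\CG\subseteq[-1,1]^N$ have dimension $O(d)$. Let $w\in\bbR^N$, $b\ge\|w\|_2$ and $\eta\in(0,1]$ satisfy $\sum_jw_j^2g_j^2\le\eta^2b^2$ for all $g\in\CG$. Then for independent uniform signs $\sigma_j$,
\[
\E\sup_{g\in\CG}\Big|\sum_j\sigma_jw_jg_j\Big|\lesssim b\eta\sqrt{d\log(e/\eta)}.
\]
\end{lem}
\begin{proof}
Assume $w\ne0$ and take $Q(j)=w_j^2/\|w\|_2^2$. The vectors $(w_jg_j)_j$ have Euclidean norm at most $\eta b$, and are covered by $(e/\alpha)^{O(d)}$ Euclidean balls of radius $\alpha b$. Dudley's inequality bounds the expectation by a constant times $b\int_0^\eta\sqrt{d\log(e/\alpha)}\,d\alpha$.
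\end{proof}

\begin{lem}[Bounded sums]\label{lem:bounded}
Let $Z_1,\dots,Z_n$ be independent, and let $\CG$ be a countable class of $[-1,1]$-valued functions of dimension $O(d)$. With probability at least $1-\gamma$, we have $\sup_{g\in\CG}|\frac1n\sum_i(g(Z_i)-\E g(Z_i))|\lesssim S(\bar d)$.
\end{lem}
\begin{proof}
Symmetrization and Lemma \ref{lem:chain} bound the expected supremum by $O(\sqrt{d/n})$. McDiarmid's inequality adds $O(\sqrt{L/n})$.
\end{proof}

\begin{lem}[Sums of noise]\label{lem:noise}
Let $\eta\in(0,1]$, let $\CG\subseteq[-\eta,\eta]^N$ have dimension $O(d)$, and let $\xi\sim\nu^N$. With probability at least $1-\gamma$,
\[
\sup_{g\in\CG}|\ip\xi g|\lesssim\eta\Big(\sqrt{vN\min\{N,\ \bar d\log(e/\eta)\}}+L/\eps_1\Big).
\]
\end{lem}
\begin{proof}
Call the supremum $F(\xi)$. Then $\E F\le\eta\E\|\xi\|_1\lesssim\eta N\sqrt v$. Also, symmetrization and Lemma \ref{lem:chain}, applied conditionally with $w=\xi$ and $b=\|\xi\|_2$, give $\E F\lesssim\eta\sqrt{vNd\log(e/\eta)}$.

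For concentration we use the symmetrized martingale argument of \cite{Kont}. Fix $\xi_1,\dots,\xi_{j-1}$. The function $F_j(\xi_j)=\E[F\mid\xi_1,\dots,\xi_j]$ is $\eta$-Lipschitz. Let $\xi_j'$ be an independent copy of $\xi_j$. For $|\lambda|\eta\le\eps_1/8$, Jensen's inequality, symmetry and Lemma \ref{lem:mgf} give
\[
\E e^{\lambda(F_j(\xi_j)-\E F_j)}\le\E\cosh\big(\lambda(F_j(\xi_j)-F_j(\xi_j'))\big)\le\E\cosh\big(\lambda\eta(\xi_j-\xi_j')\big)\le e^{O(v\eta^2\lambda^2)}.
\]
Iterating over $j$ and applying the Chernoff bound, $F-\E F\lesssim\eta(\sqrt{vNL}+L/\eps_1)$ with probability at least $1-\gamma$. If $L\le N$, the term $\sqrt{vNL}$ is absorbed by the first term of the claim. If $L>N$, it is at most $L\sqrt v\le L/\eps_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:privacy}}

\begin{proof}
Let $\eps\le2$. Changing one label moves the noiseless value of $(U,V)$ by at most $4$ in $\ell_1$ norm, so Laplace noise of scale $4/\eps$ gives $\eps$-privacy \cite{DMNS}.

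Let $\eps>2$, and consider the label of example $i$. Condition on the weights of all other examples. The pair $(U,V)$ is a fixed affine function of an integer vector $m+\mathbf G+u$. Here $m$ is the fixed contribution of the other examples, and $\mathbf G$ has independent geometric coordinates. The vector $u$ is uniform on $\{0,e,e'\}$, where $e$ and $e'$ are basis vectors determined by $y_i$.

Let $\pi$ be the probability mass function of $m+\mathbf G$, which does not depend on $y_i$. For any basis vector $e$ and any $z$, either $\pi(z-e)=0$ or $\pi(z)=q\,\pi(z-e)$. Hence, whatever $y_i$ is, the probability of $z$ satisfies
\[
\frac{\pi(z)}3\le\frac{\pi(z)+\pi(z-e)+\pi(z-e')}3\le\Big(1+\frac2q\Big)\frac{\pi(z)}3=e^\eps\,\frac{\pi(z)}3.
\]
Averaging over the weights of the other examples proves the theorem.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:utility} and Corollary \ref{cor:hard}}

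Define $\Delta_\beta=\sup_{h,h'}|(\tR_\beta-R)(h)-(\tR_\beta-R)(h')|$. Then $\ex(h_\beta)\le\Delta_\beta$.

\begin{lem}[Selection]\label{lem:select}
If $\Delta_1\le t$, then $\ex(\tilde h)\le\min\{\Delta_0,2t\}$.
\end{lem}
\begin{proof}
If the test accepts $h_0$, then $h_0$ minimizes $\tR_1$ up to $t$. So its excess risk is at most $2t$, as well as at most $\Delta_0$. Otherwise $R(h_0)-R(h_1)\ge\tR_1(h_0)-\tR_1(h_1)-t>0$. In that case $\ex(h_1)\le\min\{\Delta_0,t\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:utility}]
We may assume $L\le n$, since otherwise the bound is trivial. For a hypothesis $h$ define the vectors
\[
f_i=(\ell(h,x_i,y))_{y\in\CY},\qquad\bar f_c=\frac1{n_c}\sum_{i\in I_c}f_i,\qquad g_i=f_i-\bar f_{c_i}.
\]
Then $\|g_i\|_\infty\le\omega$ and $\sum_{i\in I_c}g_i=0$. Given the features, the classes of functions $(c,y)\mapsto\bar f_c(y)$ and $(i,y)\mapsto g_i(y)$, indexed by $h$, have dimension $O(d)$.

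The definition of $w^\beta$ gives $n\tR_\beta(h)=\sum_c\ip{V_c}{\bar f_c}+\beta\sum_i\ip{U_i}{g_i}$. Substituting for $U$ and $V$,
\begin{equation}\label{eq:decomp}
\tR_\beta(h)-R(h)=E_1+E_2+\beta E_3-(1-\beta)E_4,
\end{equation}
where
\begin{gather*}
E_1=\Big(\frac1n\sum_if_i(y_i)-R(h)\Big)+\frac1n\sum_i(b_i-1)\bar f_{c_i}(y_i)+\frac\beta n\sum_i(a_i-1)g_i(y_i),\\
E_2=\frac1n\sum_c\ip{\zeta_c}{\bar f_c},\qquad E_3=\frac1n\sum_i\ip{\xi_i}{g_i},\qquad E_4=\frac1n\sum_ig_i(y_i).
\end{gather*}
We bound each term uniformly in $h$. There are fewer than ten probabilistic estimates, and we allow each a failure probability of $\gamma/10$. This changes $L$ by a constant factor.

\emph{Sampling.} Apply Lemma \ref{lem:bounded} to each of the three sums in $E_1$. For the last two, condition on $D$, take $Z_i=(i,a_i,b_i)$, and divide the summands by $2$. This gives $|E_1|\lesssim S(\bar d)$.

\emph{Noise.} Condition on the features. Apply Lemma \ref{lem:noise} with $N\le CK$ and $\eta=1$, and again with $N=nK$ and $\eta=\omega$. Since $\frac1n\sqrt{vCK\min\{CK,\bar d\}}=A(\bar d)$, we get
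\[
|E_2|\lesssim A(\bar d)+\frac L{\eps_1n},\qquad|E_3|\lesssim\omega B(\bar d)+\frac L{\eps_1n}.
\]
Also $L/(\eps_1n)\le L/(\eps n)+S(\bar d)$, because $L\le n$.

\emph{Bias.} Given the features, the labels are independent with laws $p(\cdot|x_i)$. By Lemma \ref{lem:bounded} with $Z_i=(i,y_i)$, the term $E_4$ is within $O(S(\bar d))$ of
\[
\frac1n\sum_i\ip{p(\cdot|x_i)}{g_i}=\frac1n\sum_i\ip{p(\cdot|x_i)-p(\cdot|c_i)}{g_i}.
\]
The absolute value of this is at most $\frac\omega n\sum_i\|p(\cdot|x_i)-p(\cdot|c_i)\|_1$. These norms are independent, lie in $[0,2]$ and have mean $\phi$. Hoeffding's inequality therefore gives $|E_4|\lesssim\omega\phi+S(\bar d)$.

By \eqref{eq:decomp}, with probability at least $1-\gamma$ we have both $\Delta_1\le t$ and $\Delta_0\lesssim S(\bar d)+A(\bar d)+\omega\phi+L/(\eps n)$. Lemma \ref{lem:select} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hard}]
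Condition on $D$ and $V$. By Lemma \ref{lem:bounded}, the average loss on the new labels is uniformly within $O(S(\bar d))$ of $\frac1n\sum_c\ip{n_cq_c}{\bar f_c}$. The empirical label distribution of cluster $c$ is a candidate for $q_c$, so $\|n_cq_c-V_c\|_1\le\|\zeta_c\|_1$. The last sum therefore differs from $\tR_0(h)$ by at most $\frac1n\sum_c\|\zeta_c\|_1$. This is $O((CK+L)/(\eps n))$, by Lemma \ref{lem:noise} for the class of all sign vectors of length $N\le CK$, which has dimension at most $N$. Now use the bound on $\Delta_0$ above and a union bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zeroone}}

\begin{lem}[Noise against probability vectors]\label{lem:simplex}
Let $\eps\le2$. Let $\CG$ be a class of $m\times K$ matrices that has dimension $O(d)$, and suppose that each row of each matrix is a probability vector. Let $\xi$ have independent entries with law $\nu$, and put $\Lambda_m=\min\{d,m\}\log K+L$. With probability at least $1-\gamma$,
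\[
\sup_{g\in\CG}|\ip\xi g|\lesssim\big(\sqrt{m\Lambda_m}+\Lambda_m\big)/\eps.
\]
\end{lem}
\begin{proof}
Call the supremum $F(\xi)$. We use Talagrand's inequality for the exponential distribution, in the form given in \cite{BL}: if a function of independent standard Laplace variables is $a$-Lipschitz in $\ell_2$ and $b$-Lipschitz in $\ell_1$, then with probability at least $1-\gamma$ it exceeds its mean by at most $O(a\sqrt L+bL)$. Every $g\in\CG$ has $\|g\|_2^2\le m$ and $\|g\|_\infty\le1$, so $F-\E F\lesssim(\sqrt{mL}+L)/\eps$ with that probability. It remains to bound $\E F$.

If $d\ge m$, it suffices to note that $\E F\le m\E\max_y|\xi_{1,y}|\lesssim m\log K/\eps$.

Otherwise let $N=mK$. Take a net $\CG_0\subseteq\CG$ of radius $1/K$ in $L_2$ of the uniform measure on the $N$ entries, with $\log|\CG_0|\lesssim d\log K$. By Lemma \ref{lem:mgf}, for $0<\lambda\le\eps/16$,
\[
\E\max_{g\in\CG_0}|\ip\xi g|\le\frac{\log(2|\CG_0|)}\lambda+O\Big(\frac{m\lambda}{\eps^2}\Big).
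\]
The best choice of $\lambda$ gives $O\big((\sqrt{md\log K}+d\log K)/\eps\big)$.

The differences $r$ between members of $\CG$ and their nearest net points form a class of dimension $O(d)$. They satisfy $\|r\|_\infty\le1$ and $\sum_jr_j^4\le\sum_jr_j^2\le N/K^2$. Put $b=(N\sum_j\xi_j^4)^{1/4}$. By Cauchy--Schwarz, $b\ge\|\xi\|_2$ and
\[
\sum_j\xi_j^2r_j^2\le\Big(\sum_j\xi_j^4\Big)^{1/2}\frac{\sqrt N}K=\frac{b^2}K.
\]
By Jensen's inequality, $\E b\lesssim\sqrt N/\eps$. The entries of $\xi$ are symmetric, so Lemma \ref{lem:chain} with $w=\xi$ and $\eta=K^{-1/2}$ gives $\E\sup_r|\ip\xi r|\lesssim\sqrt{md\log K}/\eps$. Adding the bounds for the net and for the differences proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeroone}]
Use \eqref{eq:decomp}, with the same bounds on $E_1$ and $E_4$ and with $\omega=1$. Let $\pi_c=\frac1{n_c}\sum_{i\in I_c}e_{h(x_i)}$. Then $\bar f_c=\mathbf 1-\pi_c$ and $g_i=\pi_{c_i}-e_{h(x_i)}$. The matrices $(\pi_c)_c$, $(\pi_{c_i})_i$ and $(e_{h(x_i)})_i$ have probability vectors as rows, and each ranges over a class of dimension $O(d)$.

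The part $\frac1n\sum_c\ip{\zeta_c}{\mathbf 1}$ of $E_2$ does not depend on $h$, so it does not contribute to $\Delta_\beta$. Apply Lemma \ref{lem:simplex} to the rest of $E_2$, with $m\le C$, and to the two parts of $E_3$, with $m=n$. With probability at least $1-\gamma$,
\[
\Delta_0\lesssim S(\bar d)+\frac{\sqrt{C\Lambda'}+\Lambda'}{\eps n}+\phi,\qquad\Delta_1\lesssim\frac{\sqrt{n\Lambda}+\Lambda}{\eps n}.
\]
The second bound uses $C\le n$, $\Lambda'\le\Lambda$, $\bar d\lesssim\Lambda$ and $\eps\le2$. So Lemma \ref{lem:select} applies. If $\Lambda\le n$, then $t\lesssim\sqrt{\Lambda/n}/\eps$ and the claim follows. If $\Lambda>n$, then $\sqrt{\Lambda/n}/\eps\ge1/2\ge\phi/4$, and the bound on $\Delta_0$ suffices.
\end{proof}

\subsection{Proof of Theorem \ref{thm:refine}}

\begin{proof}
Here $a_i=b_i=1$, so by \eqref{eq:decomp} the difference in the statement is $E_2+E_3$. It is a sum of $K$ terms, one for each label. Fix a label $y$, let $\CF=\{\ell(h,\cdot,y):h\in\CH\}$, and write $\xi_i,\zeta_c$ for the $y$th coordinates of the noise. For a function $f$ on $\CX$, let $\bar f_c$ be its empirical mean on cluster $c$, and define the linear functional
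\[
N_n(f)=\sum_c\zeta_c\bar f_c+\sum_i\xi_i\big(f(x_i)-\bar f_{c_i}\big).
\]
It suffices to show that $\E\sup_{f\in\CF}|N_n(f)|=o(\sqrt n)$.

First fix $f$. Empirical means minimize squared error among functions that are constant on clusters, so
\begin{equation}\label{eq:pointwise}
\E N_n(f)^2\le\frac{32}{\eps^2}\Big(|\CC_n|+n\big\|f-\E[f\mid\CC_n]\big\|_{L_2(\CP_\CX)}^2\Big)=o(n),
\end{equation}
by the martingale convergence theorem.

Next, for any countable bounded class $\CG$,
\begin{equation}\label{eq:dominate}
\E\sup_{g\in\CG}|N_n(g)|\le3\E\sup_{g\in\CG}\Big|\sum_i\xi_ig(x_i)\Big|.
\end{equation}
To see this, condition on the features and split $N_n(g)$ into three sums. One is $\sum_i\xi_ig(x_i)$. The sum $\sum_i\xi_i\bar g_{c_i}$ is the average of $\sum_i\xi_ig(x_{\pi(i)})$ over the permutations $\pi$ that preserve clusters. The sum $\sum_c\zeta_c\bar g_c$ is the average of $\sum_c\zeta_cg(x_{i(c)})$ over choices of one index $i(c)\in I_c$ for each cluster. Now apply Jensen's inequality. For the last sum, also use that adding independent centered terms for the unchosen indices cannot decrease the expected supremum.

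Since $\CF$ is bounded and has finite dimension, it is totally bounded in $L_2(\CP_\CX)$ and is a Donsker class \cite[Theorem 2.5.2]{VW}. The multiplier central limit theorem and asymptotic equicontinuity in mean \cite[Section 2.9 and Corollary 2.3.12]{VW} then give
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\ \E\sup_{\substack{f,f'\in\CF\\ \|f-f'\|_{L_2(\CP_\CX)}\le\eta}}\frac1{\sqrt n}\Big|\sum_i\xi_i\big(f(x_i)-f'(x_i)\big)\Big|=0.
\]
Take a finite $\eta$-net of $\CF$. Apply \eqref{eq:pointwise} to its members and \eqref{eq:dominate} to the differences from the net. Letting $n\to\infty$ and then $\eta\to0$ proves the first claim. The second follows from the bound on the expected supremum in the proof of Lemma \ref{lem:bounded}.
\end{proof}

\section{Analysis of the peer-to-peer mechanism}

\subsection{Proof of Theorem \ref{thm:p2p}}

\begin{proof}
Each user receives only a mask, which is independent of the labels. Let $V_c=\sum_{i\in I_c}(b_ie_{y_i}+\zeta^{(i)})$. Then $(U,V)$ has the same law as in Algorithm \ref{alg:central}.

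The map $(r_i)_{i\in I_c}\mapsto(r_i-r_{i^-})_{i\in I_c}$ is a homomorphism onto the group of tuples with sum zero, so its value is uniform on that group. Hence, given everything except the masks, the masked messages of cluster $c$ are uniform on the tuples with sum $V_c\bmod\Gamma$, independently across clusters. The learner's view can therefore be simulated from $(U,V)$, and Theorem \ref{thm:privacy} gives privacy.

By Lemma \ref{lem:mgf}, a variable $\zeta\sim\nu$ satisfies $\Pr[|\zeta|\ge u]\lesssim e^{-\eps_1u/8}$. The noiseless coordinates of $V$ lie in $[0,3n]$. By a union bound, with probability at least $1-\gamma$ all coordinates of $V$ lie in $(-\Gamma/2,\Gamma/2)$, and then the learner recovers $V$ exactly.
\end{proof}

\section{Hardness result}

\subsection{Masked patterns}

We use the following form of Fano's inequality.

\begin{lem}\label{lem:fano}
Let $\theta$ be uniform on $\Sigma^m$, where $2\le|\Sigma|<\infty$, and let $\hat\theta$ satisfy $I(\theta;\hat\theta)\le\frac m6\log|\Sigma|$. With probability at least $1/7$, the vectors $\theta$ and $\hat\theta$ differ in at least $m/8$ coordinates.
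\end{lem}
\begin{proof}
Let $\bar p$ be the average of $\Pr[\hat\theta_j=\theta_j]$ over $j$, and let $\kl$ denote binary relative entropy. Independence of the $\theta_j$, data processing and convexity give
\[
I(\theta;\hat\theta)\ge\sum_jI(\theta_j;\hat\theta_j)\ge m\kl(\bar p\,\|\,1/|\Sigma|).
\]
We have $\kl(\frac34\|\frac12)>0.13>\frac16\log2$. For $k\ge3$ we have $\kl(\frac34\|\frac1k)\ge\frac34\log k-0.57>\frac16\log k$. Hence $\bar p<3/4$. The fraction of wrong coordinates lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$.
\end{proof}

In the constructions for the privacy terms, $\CP_\CX$ is uniform on a finite set $\CX_0$ of one of two kinds.
\begin{itemize}\itemsep=0in
\item \emph{Coarse:} $\CX_0$ has one point in each cluster. The heterogeneity is then zero. Hypotheses are extended to $\CX$ so as to be constant on clusters. Put $\bar s=s$.
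\item \emph{Fine:} $\CX_0$ has equally many points in each cluster, and $|\CX_0|\ge\max\{n,m\}$, with $m$ specified later. Outside $\CX_0$ all hypotheses take one fixed value. Put $\bar s=1$.
\end{itemize}
Let $\bx=(x_1,\dots,x_n)$, and let $n_x$ count the occurrences of $x$ in $\bx$. In both cases
\begin{equation}\label{eq:collisions}
\E\sum_xn_x^2\le n+\frac{n^2}{|\CX_0|}\le2n\bar s.
\end{equation}

Each construction has a finite set $\CA$ of \emph{sites}, divided as evenly as possible into $m\le|\CA|$ blocks. Site $a$ lies in block $j(a)$. A random \emph{pattern} $T=(T_a)_{a\in\CA}$ determines the label distributions. It also determines a vector $\tau$ that is uniform on $\Sigma^\CA$, for a finite abelian group $\Sigma$. Draw an independent uniform \emph{secret} $\theta\in\Sigma^m$, and define the \emph{mask}
\[
W_a=\tau_a-\theta_{j(a)}.
\]
The class $\CH=\{h_u:u\in\Sigma^m\}$ will depend only on $W$. Let $Z=M(D)$, and write the learner's output as $h_{\hat\theta}$. Call a site $a$ \emph{wrong} if $\hat\theta_{j(a)}\ne\theta_{j(a)}$.

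\begin{lem}[Masking]\label{lem:mask}
If $I(T;Z\mid\bx)\le\frac m6\log|\Sigma|$, then with probability at least $1/7$ at least $|\CA|/16$ sites are wrong.
\end{lem}
\begin{proof}
The mask is uniform given $\theta$, and $\bx$ is independent of $(T,\theta)$. So $\theta$ is independent of $(\bx,W)$. Since $M$ is oblivious, $Z$ is independent of $(\theta,W)$ given $(\bx,T)$. Therefore
\[
I(\theta;\hat\theta)\le I(\theta;\bx,W,Z)=I(\theta;Z\mid\bx,W)\le I(\theta,W;Z\mid\bx)\le I(T;Z\mid\bx).
\]
Apply Lemma \ref{lem:fano}, and note that each block has at least $\lfloor|\CA|/m\rfloor\ge|\CA|/(2m)$ sites.
\end{proof}

We will bound probabilities for a random pair $(T,\theta)$. By averaging, the same bound then holds for some fixed pair, and so for a fixed distribution and class.

\subsection{The privacy terms for bounded losses}\label{app:general}

Let $k=\lfloor K/2\rfloor$. Name $2k$ of the labels $(r,b)$, with $r\in\{1,\dots,k\}$ and $b=\pm1$. If $K$ is odd, the remaining label has probability zero and loss $1/2$. The sites are $\CA=\CX_0\times\{1,\dots,k\}$, and $T$ is uniform on $[-1,1]^\CA$. For $\alpha\in[0,1/2]$ put
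\[
p_T((r,b)\mid x)=\frac{1+\alpha bT_{x,r}}{2k}.
\]
Take $\Sigma=\{\pm1\}$ under multiplication and $\tau_a=\operatorname{sign}T_a$, so that $W_a=\tau_a\theta_{j(a)}$. For an amplitude $\kappa\in(0,1]$ define
\[
h_u(x)=\big(W_{x,r}u_{j(x,r)}\big)_{r\le k}\quad(x\in\CX_0),\qquad\ell(h,x,(r,b))=\frac{1-\kappa\,b\,h(x)_r}2.
\]
When $\kappa=1$, a hypothesis names one label from each pair and pays $1$ if it did not name the true label. Direct calculation gives $R(h_u)=\frac12-\frac{\kappa\alpha}{2|\CA|}\sum_a|T_a|\theta_{j(a)}u_{j(a)}$. Hence
\begin{equation}\label{eq:excess}
\ex(h_{\hat\theta})=\frac{\kappa\alpha}{|\CA|}\sum_{a\text{ wrong}}|T_a|.
\end{equation}

\begin{lem}[Information in the release]\label{lem:info}
If $M$ is $(\eps,\delta)$-label differentially private and $\delta\le1/(Kv)$, then $I(T;Z\mid\bx)\lesssim\alpha^2n\bar s/(Kv)$.
\end{lem}
\begin{proof}
Fix $\bx$. Let $\mu$ be the sum of the output laws of $M$ over all $(2k)^n$ label vectors. Let $F_t$ be the density of $Z$ with respect to $\mu$ given $T=t$. For $\mu$-almost every $z$, the function $t\mapsto F_t(z)$ is a polynomial that is positive on the cube.

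The Gaussian log-Sobolev inequality \cite{Gross} states that $\E[F\log F]-\E F\log\E F\le\frac12\E[\|\nabla F\|_2^2/F]$ for a smooth positive function $F$ of a standard Gaussian vector. It also holds for the uniform law on the cube, which is the image of the Gaussian law under the coordinatewise $1$-Lipschitz map $2\Phi-1$, where $\Phi$ is the normal distribution function. Apply it to $t\mapsto F_t(z)$ and integrate over $z$. For the fixed $\bx$ we obtain
\begin{equation}\label{eq:lsi}
I(T;Z)\le\tfrac12\E\big\|\nabla_t\log F_t(Z)|_{t=T}\big\|_2^2.
\end{equation}

Now fix $t$, and take expectations over $Z\sim F_t$. Let $F_t^{i,y}$ be the density of $Z$ given also $y_i=y$, and let $\psi_{i,y}=F_t^{i,y}(Z)/F_t(Z)$. We claim that
\begin{equation}\label{eq:chi}
\E(\psi_{i,y}-1)^2\lesssim1/v.
\end{equation}
Write $\psi=\psi_{i,y}$. The labels are independent given $(\bx,t)$, so any two of the laws $F_t^{i,y'}$ satisfy the $(\eps,\delta)$-privacy inequality. Their mixture $F_t$ therefore satisfies it with $F_t^{i,y}$, in both directions. This gives $\E(\psi-e^\eps)_+\le\delta$ and $\E(e^{-\eps}-\psi)_+\le\delta$. Also $\E\psi=1$ and $0\le\psi\le1/p_t(y|x_i)\le2K$.

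Let $\bar\psi$ be $\psi$ clipped to $[e^{-\eps},e^\eps]$. Then $\E(\psi-\bar\psi)^2\le2K\cdot2\delta\le4/v$. Moreover $|\bar\psi-1|\le e^\eps-1$ and $\E|\bar\psi-1|\le\E|\psi-1|\le2$, so
\[
\E(\bar\psi-1)^2\le(e^\eps-1)\min\{e^\eps-1,2\}\lesssim1/v.
\]
This proves \eqref{eq:chi}.

By the product rule,
\[
\frac{\partial\log F_t(Z)}{\partial t_{x,r}}=\frac\alpha{2k}\sum_{i:x_i=x}\ \sum_{b=\pm1}b\,(\psi_{i,(r,b)}-1).
\]
By \eqref{eq:chi} and the triangle inequality in $L_2$, its second moment is $O(\alpha^2n_x^2/(k^2v))$. Sum over $r$ and $x$, substitute in \eqref{eq:lsi}, and average over $\bx$ using \eqref{eq:collisions}. The lemma follows because $k\ge K/3$.
\end{proof}

By Lemma \ref{lem:info}, there is a universal $c_1>0$ such that Lemma \ref{lem:mask} applies whenever
\[
\alpha\le\alpha^*:=c_1\sqrt{\frac{Kvm}{n\bar s}}.
\]
By Markov's inequality, the probability that more than $|\CA|/32$ sites have $|T_a|<1/1000$ is at most $0.032$. So \eqref{eq:excess} shows that the excess risk is at least $\kappa\alpha/32000$ with probability at least $1/7-0.032>1/10$. It remains to choose the parameters.

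\paragraph{Coarse case.} Take $\kappa=1$, $m=\min\{d,Ck\}$ and $\alpha=\min\{1/2,\alpha^*\}$. The losses are constant on clusters. There are $2^m\le e^d$ hypotheses, so the dimension is at most $d$. Since $\bar s=s$ and $C=n/s$, we have $\alpha^*\gtrsim A(d)$. The excess risk is $\gtrsim\min\{1,A(d)\}$.

\paragraph{Fine case.} Take $\kappa=\omega$, $m=\lfloor d\log(e/\omega)\rfloor$ and $\alpha=\min\{\phi/4,\alpha^*\}$. Each $p_T(\cdot|x)$ is within $\ell_1$ distance $\alpha$ of the uniform law on the $2k$ labels, so the heterogeneity is at most $2\alpha\le\phi$. All losses lie within $\omega/2$ of $1/2$. So the oscillation is at most $\omega$, and one ball covers the loss class at any radius $\eta\ge\omega$. At radius $\eta<\omega$ it is covered by $2^m\le(e/\omega)^d\le(e/\eta)^d$ balls. The dimension is thus at most $d$. Since $\alpha^*\gtrsim B(d)$, the excess risk is $\gtrsim\omega\min\{\phi,B(d)\}$.

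\subsection{The privacy terms for the zero-one loss}\label{app:zeroone}

Identify the labels with $\Sigma=\mathbb Z/K\mathbb Z$. Take $\CA=\CX_0$, and let $T=\tau$ be uniform on $\Sigma^\CA$. For $\alpha\in[0,1]$ and $x\in\CX_0$ put
\[
p_T(y|x)=\frac{1-\alpha}K+\alpha\mathbf 1\{y=T_x\},\qquad h_u(x)=W_x+u_{j(x)}.
\]
The heterogeneity is at most $2\alpha$. The excess risk of $h_{\hat\theta}$ is $\alpha$ times the fraction of wrong sites.

For each $(x,y)\in\CX\times\CY$, the event $h_u(x)=y$ either does not depend on $u$ or has the form $u_j=z$ for some $j$ and $z$. Two such events with the same $j$ are equal or disjoint, so the corresponding pair of points is not shattered. Hence the graph dimension is at most $m$.

\begin{lem}\label{lem:info01}
If $M$ is $\eps$-label differentially private and $\eps\le2$, then
\[
I(T;Z\mid\bx)\le\min\{4\alpha\eps n,\ 32\alpha^2\eps^2n\bar s\}.
\]
\end{lem}
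\begin{proof}
Fix $\bx$ and the laws of all labels except $y_i$. Let $F^y$ be the density of $Z$ given $y_i=y$, and let $\bar F=\frac1K\sum_yF^y$. If the law of $y_i$ has its extra mass $\alpha$ at the label $y$, then $Z$ has density $(1-\alpha)\bar F+\alpha F^y$. All of these densities are at least $\min_yF^y$. By privacy, any two of them differ by at most $\alpha(e^\eps-1)\min_yF^y$. So their ratio is at most $1+\alpha(e^\eps-1)\le e^{4\alpha\eps}$.

Changing $T_x$ changes the laws of $n_x$ labels. Changing them one at a time shows that the log-density of $Z$ moves by at most $\lambda_x=4\alpha\eps n_x$. If two densities satisfy $|\log(F/F')|\le\lambda$, their relative entropy is at most $\lambda$. It is also at most
\[
\int(F-F')\log\frac F{F'}\le\lambda\int|F-F'|\le2\lambda\tanh(\lambda/2)\le\lambda^2.
\]
The coordinates of $T$ are independent. So for fixed $\bx$, the chain rule and convexity of relative entropy give
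\[
I(T;Z)\le\sum_xI\big(T_x;Z\mid(T_{x'})_{x'\ne x}\big)\le\sum_x\min\{\lambda_x,\lambda_x^2\}.
\]
Average over $\bx$, using $\sum_xn_x=n$ and \eqref{eq:collisions}.
\end{proof}

By Lemmas \ref{lem:mask} and \ref{lem:info01}, the excess risk is at least $\alpha/16$ with probability at least $1/7$ whenever
\[
\alpha\le\alpha^*:=\frac1{24}\max\left\{\frac{m\log K}{\eps n},\ \frac1\eps\sqrt{\frac{m\log K}{n\bar s}}\right\}.
\]
In the coarse case take $m=d'$ and $\alpha=\min\{1,\alpha^*\}$. Since $ns=n^2/C$, the excess risk is
\[
\gtrsim\min\Big\{1,\ \frac{\sqrt{Cd'\log K}+d'\log K}{\eps n}\Big\}.
\]
In the fine case take $m=d$ and $\alpha=\min\{\phi/2,\alpha^*\}$. The excess risk is $\gtrsim\min\{\phi,\frac1\eps\sqrt{d\log K/n}\}$.

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We first obtain the term $S(d)$, by the usual non-private construction arranged to have zero heterogeneity. In each cluster $c$ choose distinct points $x_{c,j,b}$, for $j\le d$ and $b=\pm1$. Let $\theta$ be uniform on $\{\pm1\}^d$. Give $x_{c,j,b}$ probability $(1+\alpha b\theta_j)/(2Cd)$, where $\alpha=\min\{1,\sqrt{d/(9n)}\}$, and let every label equal $1$. For $u\in\{\pm1\}^d$, let $h_u$ predict $1$ at the points $x_{c,j,u_j}$ and $2$ elsewhere. Use the zero-one loss.

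There are $2^d$ hypotheses, so the dimension and the graph dimension are at most $d$. The excess risk of $h_u$ is $\alpha$ times the fraction of coordinates in which $u$ differs from $\theta$. The law of one example has relative entropy at most $\alpha^2$ with respect to the uniform law on these points. So $I(\theta;D)\le n\alpha^2\le d/9\le\frac d6\log2$. By Lemma \ref{lem:fano}, the excess risk is at least $\alpha/8\gtrsim\min\{1,S(d)\}$ with probability at least $1/7$.

In each case of the theorem, $\rho$ is a sum of at most three terms. For each term $\rho'$, the construction above or one of those in Sections \ref{app:general} and \ref{app:zeroone} gives an admissible class and distribution on which the excess risk is $\gtrsim\min\{1,\rho'\}$ with probability at least $1/10$. Choosing the largest term proves the theorem.
\end{proof}

\end{document}
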